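\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\CC}{\mathcal C}

\begin{document}
\title{Instability examples and critical H\"older exponents for a mean field game with unknown internal obstacle and running cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
Ding, Liu and Zheng studied the unique recovery of an internal obstacle and a density-analytic running cost of a mean field game (MFG) from partial boundary measurements generated by varying the initial density. We determine how far uniqueness can be improved to H\"older stability for the homogeneous Dirichlet system in dimension $n\ge2$. The obstacle and the cost satisfy a priori bounds in $C^\sigma$ and $C^s$. The initial densities are nonnegative, small in $C^r$, and supported in the common domain of the two configurations compared. We construct examples showing that, even with full boundary data, the exponent cannot exceed $\sigma/(\sigma+r+n)$ for the obstacle or $s/(s+r+n+3)$ for any Taylor coefficient of the cost. Every smaller exponent is attained from the density flux on an arbitrary boundary patch. For the cost, this converse assumes that $\sigma\ge s$ and that the costs agree outside a fixed compact set away from the boundaries. We also give explicit smooth monotone costs whose full nonlinear measurement maps are exponentially close when the initial density is not varied in one small ball.

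\section{Introduction}
\subsection{Background and problem setup}

Mean field games were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe equilibria of large populations. The cost that the agents minimize is seldom observable, and part of the region in which they move may be hidden too. Uniqueness theorems for the resulting inverse problems can be found in \cite{LMZ,LZ,LiuLo}, and \cite{LLZ,Ren} survey the subject. Ding, Liu and Zheng \cite{DLZ} posed the problem of recovering an internal obstacle together with the running cost, by varying the initial density and observing part of the outer boundary. Their results are uniqueness statements. This paper asks how accurately the same data can determine the two unknowns.

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded smooth domain with outer normal $\nu$. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, and let $T>0$. For an obstacle $D\Subset\Omega$ write
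\[
M=\Omega\setminus\overline D,\qquad Q=M\times(0,T),\qquad \Sigma=\partial\Omega\times(0,T).
\]
After scaling the diffusion coefficient to one, the homogeneous Dirichlet system of \cite{DLZ} is
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tv-\Delta v+\frac12|\nabla v|^2=K(x,\rho)&\text{in }Q,\\
\partial_t\rho-\Delta\rho-\dv(\rho\nabla v)=0&\text{in }Q,\\
v=\rho=0&\text{on }\partial M\times(0,T),\\
v(\cdot,T)=0,\quad\rho(\cdot,0)=g&\text{in }M,
\end{cases}
\end{equation}
where $K(x,z)=\sum_{i\ge1}K^{(i)}(x)z^i/i!$. For a weight $q$ compactly supported in $\Gamma\times(0,T]$, the measurement map considered there is
\begin{equation}\label{Lambda}
\Lambda_{K,D}(g)=\Bigl(\int_\Sigma q\,\partial_\nu v,\ \ \partial_\nu\rho|_{\Gamma\times(0,T)}\Bigr).
\end{equation}

We compare two configurations $(K_j,D_j)$, $j=1,2$, with costs bounded in $C^s$ and obstacles bounded in $C^\sigma$ (Definition \ref{adm}). As in \cite{DLZ}, the inputs are small and live in the common domain. For a fixed small $\delta>0$ we take
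\[
\mathcal H=\{g\in C^r_c(M_1\cap M_2):\ g\ge0,\ \|g\|_{C^r}\le\delta\}.
\]
Here $s>0$ and $\sigma,r>2$ are not integers. Set
\begin{gather*}
\E^+(g)=\|\partial_\nu(v_1-v_2)\|_{L^\infty(\Sigma)}+\|\partial_\nu(\rho_1-\rho_2)\|_{L^\infty(\Sigma)},\\
\E^+=\sup_{g\in\mathcal H}\E^+(g),\qquad
\E^-=\sup_{g\in\mathcal H}\|\partial_\nu(\rho_1-\rho_2)\|_{L^1(\Gamma\times(0,T))}.
\end{gather*}
Up to constants, the uniform distance on $\mathcal H$ between two maps \eqref{Lambda} lies between $\E^-$ and $\E^+$, whichever Lebesgue norm is used for the flux. We prove instability for $\E^+$ and stability for $\E^-$. Obstacles are compared in the Hausdorff distance $d_H$, and Taylor coefficients in the supremum norm. The critical exponents are
\begin{equation}\label{exps}
\theta_D=\frac{\sigma}{\sigma+r+n},\qquad \theta_K=\frac{s}{s+r+n+3}.
\end{equation}
For the regularity used in \cite{DLZ}, namely $s=\alpha$ and $\sigma=r=2+\alpha$, they equal $(2+\alpha)/(n+4+2\alpha)$ and $\alpha/(n+5+2\alpha)$. The main results, stated in full in Sections \ref{sec:low} and \ref{sec:up}, are as follows.

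\medskip
\emph{(i) Instability results}
\begin{itemize}
\item No coefficient $K^{(N)}$ satisfies a H\"older estimate with exponent above $\theta_K$. This holds even for a known obstacle and for costs that are smooth, monotone and supported in a small interior ball (Theorem \ref{thm:lowK}).
\item The modulus of continuity for $K^{(N)}$ is at best $|\log t|^{-s}$ if the inputs must vanish in a fixed ball where the cost is unknown. The same is true if all inputs are allowed but \eqref{Lambda} is linearized only up to order $N$, the order used for $K^{(N)}$ in \cite{DLZ} (Theorem \ref{thm:lowK}).
\item The obstacle satisfies no H\"older estimate with exponent above $\theta_D$, even for $K=0$ (Theorem \ref{thm:lowD}).
\end{itemize}

\emph{(ii) Matching results for simultaneous recovery}
\begin{itemize}
\item For unknown costs, $d_H(\overline D_1,\overline D_2)\le C(\E^-)^\theta$ for every $\theta<\theta_D$ (Theorem \ref{thm:upD}).
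\item Suppose that $\sigma\ge s$ and that the costs agree outside a fixed compact set separated from the unknown obstacles and from $\partial\Omega$. Then $\|K_1^{(N)}-K_2^{(N)}\|_\infty\le C_N(\E^-)^\theta$ for every $N$ and every $\theta<\theta_K$ (Theorem \ref{thm:upK}).
\end{itemize}
We do not decide the endpoint cases $\theta=\theta_D$ and $\theta=\theta_K$. We also do not treat the Neumann and inhomogeneous systems of \cite{DLZ}.

\subsection{Technical developments and discussion}

H\"older and Lipschitz estimates for coefficients and sources of MFG systems were obtained from Carleman estimates in \cite{Kl,ILY}. Those works observe the solution throughout the domain at one time. Here nothing is observed in the interior, and the stability comes from the freedom to choose $g$. Varying initial states were used to estimate potentials in linear wave and heat equations in \cite{ACT}. When the inputs act on the boundary instead, cavities in a heat conductor are exponentially unstable \cite{DRV,Ve}. To our knowledge, neither upper nor lower stability bounds were known for the problem of \cite{DLZ}.

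The usual source of lower bounds is the counting argument of Mandache \cite{Ma}, developed in \cite{DR,KRS}. A localized version of it handles the obstacle, because for $K=0$ the measurement map is linear and has a kernel. For the cost, one must compare two nonlinear maps on an infinite-dimensional ball, and we argue differently. We take a cost with $m$-fold rotational symmetry in a small ball and rotate it. A twist of the coordinates moves the rotation angle into the diffusion matrix, where it can be made complex. If the input is polynomial near the ball, the data are then holomorphic and $2\pi/m$-periodic in the angle. They are therefore constant up to $O(e^{-cm})$. The remaining part of a $C^r$ input has a polynomially small effect, which produces $\theta_K$.

Angularly oscillating potentials already appear in \cite{Ma}. Obtaining analyticity from a family of coordinate changes is familiar from complex distortion \cite{Hu} and from Angenent's parameter trick \cite{An}. Combining this with periodicity gives explicit real examples for the full nonlinear map, with no symmetry assumption on $\Omega$ or $D$.

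For the converse we use high order linearization \cite{LLLS,LMZ,DLZ}, but we extract $K^{(N)}$ from the density flux at order $N+1$. The flux determines an adjoint state at $t=0$, and this state is three derivatives smoother than the cost. That is the origin of the number $3$ in \eqref{exps}. We then read the cost from the equations at $t=0$ and control the time derivatives separately, an idea that goes back to Bukhgeim and Klibanov \cite{BK}. No Carleman estimate and no result of \cite{DLZ} is used.

Section \ref{sec:wp} treats the forward problem and Section \ref{sec:lin} its linearizations. Section \ref{sec:low} contains the examples and Section \ref{sec:up} the matching estimates.

\section{Well-posedness analysis for the MFG system}\label{sec:wp}

Fix $L\ge2$ and $\alpha\in(0,1)$ with $\alpha\le\min\{s,\sigma-2,r-2\}$. We write $\CC^\beta$ for the parabolic H\"older space $C^{\beta,\beta/2}$, $\|\cdot\|_p$ for $L^p$ norms, and $B_h$ for the ball of radius $h$ about the origin. Constants may depend on $\Omega,\Gamma,T,s,\sigma,r,L,\delta$ and on the objects fixed in each statement. They are otherwise uniform over the following classes.

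\begin{defn}[Admissible classes]\label{adm}
\
\begin{itemize}
\item[(i)] $\mathcal A$ consists of the costs with real coefficients $K^{(i)}$ such that $z\mapsto K(\cdot,z)\in C^s(\R^n)$ is entire, $K(\cdot,0)=0$, and $\sup_{|z|\le1}\|K(\cdot,z)\|_{C^s}\le L$.
\item[(ii)] $\mathcal D$ consists of the nonempty sets $D=\{\phi<0\}\Subset\Omega$ such that $\Omega\setminus\overline D$ is connected and
\[
\|\phi\|_{C^\sigma(\R^n)}\le L,\qquad |\phi|+|\nabla\phi|\ge1/L,\qquad \dist(D,\partial\Omega)\ge1/L.
\]
\end{itemize}
\end{defn}

Fix a small smooth convex obstacle $D_0=\{\phi_0<0\}$ with $\phi_0=x_n$ near the origin, in suitable Euclidean coordinates. We take $L$ so large that $D_0$ satisfies (ii) with $L/2$ in place of $L$. By the Arzel\`a--Ascoli theorem and the stability of regular level sets, $\mathcal D$ is compact for $d_H$. There is $c_0\in(0,1/(4L))$ such that every $\partial M$ has a tubular neighbourhood of width $4c_0$.

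Let $G$ and $P_t$ be the Dirichlet heat kernel and semigroup of $M$, and put $Pg(\cdot,t)=P_tg$. The kernel is symmetric, is dominated by the free heat kernel, and satisfies \cite[Chapter IV, \S16]{LSU}
\begin{equation}\label{gauss}
|\nabla_xG(x,y,t)|\le Ct^{-(n+1)/2}e^{-c|x-y|^2/t},\qquad 0<t\le T.
\end{equation}
Define
\[
Sf(t)=\int_0^tP_{t-t'}f(t')\,dt',\qquad S^*f(t)=\int_t^TP_{t'-t}f(t')\,dt',\qquad \T=\nabla S^*.
\]
Then $S\dv=-\T^{\mathsf t}$, where $\T^{\mathsf t}$ is the transpose. Fix $p=2n+5$. By \eqref{gauss}, $\T$ and $\T^{\mathsf t}$ are bounded on $L^1(Q)$ and from $L^{p/2}(Q)$ to $L^\infty(Q)$. In the space $X=L^\infty(Q)\cap L^p(0,T;W_0^{1,p}(M))$ we have
\begin{equation}\label{lin}
\|S(f+\dv F)\|_X+\|S^*(f+\dv F)\|_X\le C(\|f\|_{p/2}+\|F\|_p).
\end{equation}
Here the boundedness of $\nabla S\dv$ on $L^p$ is the $W^{1,p}$ estimate for the heat equation \cite{By}, and the rest follows from the kernel bounds. Since $Pg=g+S\dv\nabla g$, we also have $\|Pg\|_X\le C\|g\|_{C^1}$ for $g\in C_c^1(M)$.

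We freely use the global and local Schauder and $W^{2,1}_p$ estimates \cite{LSU,Li}. By local boundedness, the solution on the right side of a local estimate may be measured in $L^1$. The word caloric refers to either time direction.

Our examples require the following extension of \eqref{mfg} to a complex matrix $A(x)$, with the same boundary, initial and terminal conditions:
\begin{equation}\label{mfgA}
\begin{cases}
-\partial_tv-\dv(A\nabla v)+\frac12A\nabla v\cdot\nabla v=K(x,\rho),\\
\partial_t\rho-\dv(A\nabla\rho)-\dv(\rho A\nabla v)=0.
\end{cases}
\end{equation}
The dot product is bilinear.

\begin{thm}\label{thm:wp}
There are $\kappa_0,\delta_0>0$ with the following property. Let $K\in\mathcal A$, $D\in\mathcal D$, $\|A-I\|_\infty<\kappa_0$, and let $g\in C_c^1(M;\mathbb C)$ satisfy $\|g\|_{C^1}<\delta_0$.
\begin{itemize}
\item[(i)] System \eqref{mfgA} has exactly one weak solution with $\|v\|_X+\|\rho\|_X\le\kappa_0$. It is holomorphic in $(A,g)$ and satisfies $\|v\|_X+\|\rho\|_X\le C\|g\|_{C^1}$.
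\item[(ii)] If $A=I$ and $\|g\|_{C^r}<\delta_0$, the solution is uniformly bounded in $\CC^{2+\alpha}(\overline Q)$. It is real if $g$ is real, and $\rho\ge0$ if $g\ge0$.
\end{itemize}
\end{thm}

\begin{proof}
Solutions are the fixed points of
\[
(v,\rho)\mapsto\Bigl(S^*\bigl[\dv((A-I)\nabla v)+K(\cdot,\rho)-\tfrac12A\nabla v\cdot\nabla v\bigr],\ Pg+S\dv\bigl[(A-I)\nabla\rho+\rho A\nabla v\bigr]\Bigr).
\]
Consider pairs with $\|v\|_X,\|\rho\|_X\le\kappa_1\le1/2$. By \eqref{lin}, an increment $(V,R)$ changes the two components by at most
\[
C(\kappa_0+\kappa_1)\|V\|_X+C\|R\|_X\qquad\text{and}\qquad C(\kappa_0+\kappa_1)(\|V\|_X+\|R\|_X).
\]
Choose $\lambda=1/(4C)\le1$, then $\kappa_1$ small, and put $\kappa_0=\lambda\kappa_1$. For the norm $\lambda\|v\|_X+\|\rho\|_X$, the map is a $\frac12$-contraction on the ball of radius $\kappa_0$. It preserves this ball if $\delta_0$ is small. The iterates of $(0,0)$ are holomorphic in $(A,g)$ and converge uniformly. After decreasing $\delta_0$, this gives (i).

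For (ii), the source $K(\cdot,\rho)-\frac12\nabla v\cdot\nabla v$ lies in $L^{p/2}$, so $\nabla v$ is bounded. The source is therefore bounded, and $v\in W_p^{2,1}$. It follows that $\dv(\rho\nabla v)\in L^p$ and $\rho\in W_p^{2,1}$. Repeating this with larger exponents gives $v,\rho\in\CC^{1+\alpha}$. Schauder theory now applies to $v$ and then to $\rho$. The compatibility conditions hold because $K(\cdot,0)=0$ and $g$ has compact support. Reality follows from the iteration, and nonnegativity from the maximum principle.
\end{proof}

From now on $\delta>0$ is fixed and sufficiently small compared with $\delta_0$, and ``solution'' means this small solution. We need two comparison lemmas.

\begin{lem}\label{lem:bdry}
Suppose that $D_1=D_2$ and that $K_1,K_2$ vanish on a fixed collar $\Omega'\subset M$ of $\partial\Omega$. Then for $g\in\mathcal H$,
\[
\E^+(g)\le C\|(v_1-v_2,\rho_1-\rho_2)\|_{L^1(\Omega'\times(0,T))}.
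\]
\end{lem}

\begin{proof}
In the collar, $V=v_1-v_2$ and $R=\rho_1-\rho_2$ solve
\[
-\partial_tV-\Delta V+\tfrac12\nabla(v_1+v_2)\cdot\nabla V=0,\qquad
\partial_tR-\Delta R-\dv(R\nabla v_1)=\dv(\rho_2\nabla V).
\]
Both vanish on $\Sigma$, and $V(T)=R(0)=0$. The local Schauder estimate bounds $V$ in $\CC^{2+\alpha}$ on a smaller collar by its $L^1$ norm. The local $W_p^{2,1}$ estimate then bounds $\nabla R$ near $\Sigma$.
\end{proof}

For $q\in C_c^\infty(\Gamma\times(0,T))$, let $b$ solve
\begin{equation}\label{b}
-\partial_tb-\Delta b=0\ \text{in }Q,\qquad b|_\Sigma=q,\qquad b|_{\partial D\times(0,T)}=0,\qquad b(\cdot,T)=0.
\end{equation}
When two obstacles are compared, functions are extended by zero into their own obstacle.

\begin{lem}\label{lem:dom}
Let $d=d_H(\overline D_1,\overline D_2)$ and $\hat d=d\log(2+1/d)$, with $\hat d=0$ if $d=0$. The operators $\T_1-\T_2$ and $\T_1^{\mathsf t}-\T_2^{\mathsf t}$ have norm at most $C\hat d$ from $L^\infty$ to $L^1$ on $\Omega\times(0,T)$. For fixed $q$ and $g\in C_c^\infty(M_1\cap M_2)$,
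\[
\|P^1g-P^2g\|_\infty+\|b_1-b_2\|_\infty+\|\nabla(b_1-b_2)\|_1\le C\hat d.
\]
\end{lem}

\begin{proof}
We may assume $0<d<c_0$. Let $Y_j$ be $P^jg$, $b_j$, or $S_j^*f$ with $\|f\|_\infty\le1$. Then $|\nabla Y_j|\le C$ and $Y_j=0$ on $\overline D_j$. Hence $|Y_j|\le Cd$ on $\overline D_1\cup\overline D_2$.

The difference $Y=Y_1-Y_2$ is caloric in $M_1\cap M_2$. It vanishes on $\Sigma$ and at its starting time, so $|Y|\le Cd$ by the maximum principle. Interior gradient estimates give
\[
|\nabla Y|\le C\min\{1,\ d/\dist(x,\partial M_1\cup\partial M_2)\}\quad\text{in }M_1\cap M_2.
\]
The $\ell$-neighbourhood of $\partial M_j$ has measure $O(\ell)$, and $D_1\triangle D_2$ has measure $O(d)$. Thus $\|\nabla Y\|_1\le C\hat d$. The statement for transposes follows by duality.
\end{proof}

\section{High order linearization}\label{sec:lin}

\subsection{Linearization of the density flux}

For $q$ and $b$ as in \eqref{b}, Green's formula gives
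\begin{equation}\label{J}
J(g):=-\int_\Sigma q\,\partial_\nu\rho=\int_Mg\,b(\cdot,0)-\int_Q\rho\,\nabla v\cdot\nabla b.
\end{equation}
By Theorem \ref{thm:wp}, $J$ is bounded and holomorphic for $\|g\|_{C^r}<\delta_0$. Write $J(g)=\sum_{i\ge1}J_i(g,\dots,g)$ with symmetric $i$-linear forms $J_i$.

Take $g=\epsilon\chi$ with $\chi\in C_c^\infty(M)$, and denote the coefficient of $\epsilon^i$ by the superscript $[i]$. Besides $\rho$ and $v$ we introduce two formal power series $u$ and $w$. Put $w^{[0]}=b$ and $\rho^{[0]}=u^{[0]}=v^{[0]}=0$. For $i\ge1$ the coefficients solve
\begin{equation}\label{hier}
\begin{cases}
(\partial_t-\Delta)\rho^{[i]}=\dv(\rho\nabla v)^{[i]},\\
(\partial_t-\Delta)u^{[i]}=\dv(u\nabla v+\rho\nabla w)^{[i]},\\
(-\partial_t-\Delta)v^{[i]}=\bigl(K(x,\rho)-\frac12\nabla v\cdot\nabla v\bigr)^{[i]},\\
(-\partial_t-\Delta)w^{[i]}=\bigl(\partial_zK(x,\rho)\,u-\nabla v\cdot\nabla w\bigr)^{[i]}.
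\end{cases}
\end{equation}
The lateral values, the initial values of $\rho^{[i]},u^{[i]}$ and the terminal values of $v^{[i]},w^{[i]}$ are zero, except that $\rho^{[1]}(\cdot,0)=\chi$. In the order
\begin{equation}\label{list}
b,\ \rho^{[1]},u^{[1]},v^{[1]},w^{[1]},\ \rho^{[2]},u^{[2]},v^{[2]},w^{[2]},\ \dots
\end{equation}
each source involves only earlier functions, and $K^{(N)}$ first occurs in the equation for $v^{[N]}$. Each source vanishes on the corner of the corresponding parabolic boundary. By Schauder theory, every function in \eqref{list} is bounded in $\CC^{2+\alpha}(\overline Q)$, uniformly in $(K,D)$.

\begin{lem}\label{lem:adj}
For $N\ge0$ and $g_*\in C_c^\infty(M)$,
\[
(N+1)J_{N+1}(\chi,\dots,\chi,g_*)=\int_Mw^{[N]}(x,0)g_*(x)\,dx.
\]
\end{lem}

\begin{proof}
The derivative $(V,R)$ of the solution at $\epsilon\chi$ in the direction $g_*$ satisfies
\[
-\partial_tV-\Delta V+\nabla v\cdot\nabla V=\partial_zK\,R,\qquad
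\partial_tR-\Delta R=\dv(R\nabla v+\rho\nabla V),
\]
with $R(0)=g_*$, $V(T)=0$ and zero lateral values. Integrate by parts, coefficient by coefficient in $\epsilon$. This gives
\[
\frac d{dt}\int_MVu=-\int_M(\partial_zK\,Ru+\rho\nabla V\cdot\nabla w)=\frac d{dt}\int_MRw-\int_{\partial\Omega}q\,\partial_\nu R.
\]
Integration in time yields $J'(\epsilon\chi)g_*=\int_Mw(\cdot,0)g_*$. Now compare the coefficients of $\epsilon^N$.
\end{proof}

Only nonnegative inputs are measured. The next lemma shows that this costs arbitrarily little in the exponent. A tilde denotes the difference between the quantities for configurations $1$ and $2$.

\begin{lem}\label{lem:pos}
For $i\ge1$, $0<\kappa<1$ and nonnegative $g_1,\dots,g_i\in C_c^\infty(M_1\cap M_2)$,
\[
|\tilde J_i(g_1,\dots,g_i)|\le C_{i,\kappa,q}(\E^-)^\kappa\prod_l\|g_l\|_{C^r}.
\]
\end{lem}

\begin{proof}
For $g\in\mathcal H$, the function $\epsilon\mapsto\tilde J(\epsilon g)$ is holomorphic and bounded in the unit disc, and is $O(\E^-)$ on $[0,1]$. Let $j\ge i$ and $0<t\le1/2$. Its Taylor polynomial of degree $j$ is $O(\E^-+t^{j+1})$ on $[0,t]$. Equivalence of norms on polynomials gives
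\[
|\tilde J_i(g,\dots,g)|\le C_jt^{-i}(\E^-+t^{j+1}).
\]
Optimizing in $t$ gives the exponent $1-i/(j+1)$, which exceeds $\kappa$ for large $j$. Finally normalize the $g_l$ to have norm $\delta/i$, and use the polarization formula that involves only the sums $\sum_{l\in I}g_l$, $I\subset\{1,\dots,i\}$.
\end{proof}

\subsection{Two auxiliary lemmas}

\begin{lem}\label{lem:jet}
For each $x_0\in M$, the vector $\nabla b(x_0,0)$ and the symmetric matrix $\nabla^2b(x_0,0)$ can be prescribed arbitrarily by the choice of $q$.
\end{lem}

\begin{proof}
Otherwise some nonzero constant-coefficient operator $\mathcal L$ in $x$ satisfies $\mathcal Lb(x_0,0)=0$ for all $q$. We have $b(x,0)=-\int_\Sigma q(y,t)\,\partial_{\nu_y}G(x,y,t)$. Hence the caloric function $Z(y,t)=\mathcal L_xG(x_0,y,t)$ has zero Cauchy data on $\Gamma\times(0,T)$. Holmgren's theorem, analyticity in $y$ and connectedness of $M$ give $Z=0$. This is impossible, because $Z(\cdot,t)\to\mathcal L^{\mathsf t}\delta_{x_0}\ne0$ as $t\to0$.
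\end{proof}

By \eqref{J}, the contribution of $k=K^{(N)}/N!$ to $-J_{N+1}(g,\dots,g)$ is
\begin{equation}\label{B}
\mathcal B_D(k;g,q)=\int_QPg\ \T\bigl(k\,(Pg)^N\bigr)\cdot\nabla b.
\end{equation}

\begin{lem}\label{lem:inj}
Let $N\ge1$, let $U\subset M$ be open, and let $k$ be bounded, continuous and not identically zero on $U$. Then $\mathcal B_D(k;g,q)\ne0$ for some real $g\in C_c^\infty(U)$ and some $q$.
\end{lem}

\begin{proof}
Assume that $0\in U$ and $k(0)\ne0$. Choose $q$ so that $\nabla b(0,0)=0$ and $\nabla^2b(0,0)=H:=\operatorname{diag}(1,-1,0,\dots,0)$. Take $\psi$ whose Fourier transform $\hat\psi\in C_c^\infty(\{|\xi_1|>|\xi_2|\})$ is even, nonnegative, and positive at $\mathbf e_1$ and $N\mathbf e_1$. Let $\chi\in C_c^\infty(U)$ equal $1$ near $0$. With $j=n+4$ put
\[
\varphi=(-\Delta)^j\psi,\qquad \varphi_\ell=(-\Delta)^j\bigl(\chi(\ell\,\cdot)\psi\bigr),\qquad g_\ell(x)=\varphi_\ell(x/\ell).
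\]
Let $\rho_\ell,F_\ell,Y_\ell$ be the values at $(\ell y,\ell^2t)$ of $Pg_\ell$, $\ell^{-1}\T(k(Pg_\ell)^N)$ and $\ell^{-1}\nabla b$. Then
\begin{equation}\label{scaled}
\ell^{-n-4}\mathcal B_D(k;g_\ell,q)=\int_0^{T/\ell^2}\!\!\int_{M/\ell}\rho_\ell\,F_\ell\cdot Y_\ell\,dy\,dt.
\end{equation}

We first pass to the limit $\ell\to0$. The maximum principle, the spectral theorem and the $L^2\to L^\infty$ bound for the semigroup give $|\rho_\ell|\le C(1+t)^{-j}$. Domination by the free kernel gives $|\rho_\ell|\le C(1+|y|/\sqrt{1+t})^{-2n-4}$. Since \eqref{gauss} is scale invariant,
\[
|F_\ell|\le C\int_t^\infty(t'-t)^{-1/2}(1+t')^{-j}\,dt'\le C.
\]
Also $|Y_\ell|\le C(|y|+\sqrt t)$. Taking the geometric mean of the two bounds for $\rho_\ell$, we find that the integrand in \eqref{scaled} is dominated by the integrable function
\[
C(1+t)^{(1-j)/2}\bigl(1+|y|/\sqrt{1+t}\bigr)^{-n-1}.
\]
The domains $M/\ell$ exhaust $\R^n$, so their heat kernels converge pointwise, with gradients, to the free kernel. Moreover $Y_\ell\to Hy$. Hence \eqref{scaled} tends to $k(0)I$, where
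\[
I=\int_0^\infty\!\!\int_{\R^n}\rho\,\nabla v\cdot Hy,\qquad \rho=e^{t\Delta}\varphi,\qquad v=\int_t^\infty e^{(t'-t)\Delta}\rho(t')^N\,dt'.
\]

It remains to show that $I\ne0$. These functions decay exponentially in $t$ in the Schwartz topology. The function
\[
u=t\dv(\rho Hy)+t^2(\partial_1^2-\partial_2^2)\rho
\]
satisfies $(\partial_t-\Delta)u=\dv(\rho Hy)$ and $u(0)=0$. Integration by parts gives $I=-\iint\rho^Nu$. Since $\operatorname{tr}H=0$, the product $\rho^N\dv(\rho Hy)$ is a divergence. Therefore
\[
I=(2\pi)^{-n}\int_0^\infty t^2\int_{\R^n}(\xi_1^2-\xi_2^2)\,\hat\rho\ \widehat{\rho^N}\,d\xi\,dt.
\]
The integrand is nonnegative, and it is positive at $\xi=N\mathbf e_1$. Thus $I>0$.
\end{proof}

\section{Instability results for the homogeneous boundary MFG system}\label{sec:low}

\subsection{Instability of the running cost}

Fix $D\in\mathcal D$, an integer $N\ge1$ and any point of $M$, which we take as the origin. Let $\vartheta$ be the polar angle in the $(x_1,x_2)$-plane, and let $O_\tau$ be the rotation through $\tau$ in that plane. Fix $f\in C_c^\infty(B_1)$ with $f\ge0$ and $\max f=1$ that is invariant under all $O_\tau$ and vanishes near $\{x_1=x_2=0\}$. For $0<h<1$ and an integer $m\ge1$ define
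\begin{equation}\label{ex}
K_\pm(x,z)=a\,f(x/h)\,(1\pm\cos m\vartheta)\,z^N,\qquad a=c_1(h/m)^s.
\end{equation}
For a small constant $c_1$, these costs lie in $\mathcal A$. They are smooth, and they are nonnegative and nondecreasing for $z\ge0$. Moreover $\|K_+^{(N)}-K_-^{(N)}\|_\infty=2N!\,a$.

\begin{thm}\label{thm:lowK}
For small $h$ and large $m$, the configurations $(K_\pm,D)$ have the following properties, with constants independent of $h$, $m$ and $g$.
\begin{itemize}
\item[(i)] If $g\in\mathcal H$ agrees on $B_{2h}$ with a polynomial of degree less than $r$, then $\E^+(g)\le Ce^{-cm}$.
\item[(ii)] For unrestricted inputs in $\mathcal H$, we have $\E^+\le C(e^{-cm}+a\,h^{r+n+3})$.
\item[(iii)] Fix a continuous weight $q$ in \eqref{Lambda} that vanishes for $t\le t_0$, where $t_0>0$. For $g\in\mathcal H$, the Taylor coefficients of order at most $N$ of $\epsilon\mapsto\Lambda_{K_+,D}(\epsilon g)-\Lambda_{K_-,D}(\epsilon g)$ at $0$ are $O(e^{-cm})$.
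\end{itemize}
In particular, if $m$ is the integer part of a large multiple of $|\log h|$, then
\[
\E^+\le Ch^{s+r+n+3},\qquad \|K_+^{(N)}-K_-^{(N)}\|_\infty\ge c\,h^s|\log h|^{-s}.
\]
Hence no estimate $\|K_1^{(N)}-K_2^{(N)}\|_\infty\le C(\E^+)^\theta$ holds with $\theta>\theta_K$. For fixed $h$, the data in (i) or (iii) admit no modulus of continuity that is $o(|\log t|^{-s})$ as $t\to0$.
\end{thm}

\begin{proof}
For real $\tau$ let
\[
K_\tau(x,z)=a\,f(x/h)\bigl(1+\cos m(\vartheta-\tau)\bigr)z^N,
\]
and let $(v_\tau,\rho_\tau)$ be the corresponding solution. Thus $K_+=K_0$ and $K_-=K_{\pi/m}$. Put $Q'=(M\setminus B_{2h})\times(0,T)$.

\medskip
\emph{Step I. Twisting the coordinates.}
Let $g\in C^r_c(M)$ be real, with $\|g\|_{C^r}\le C\delta$. Suppose that it equals a polynomial $\Pi$ of degree less than $r$ on $B_{2h}$. Take a radial $\zeta\in C_c^\infty(B_{3/2})$ equal to $1$ on $B_1$, and put
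\[
\Phi_\tau(x)=O_{\tau\zeta(x/h)}x.
\]
For real $\tau$ this is a diffeomorphism of $M$ that preserves $|x|$ and is the identity outside $B_{3h/2}$. With $x^\perp=(-x_2,x_1,0,\dots,0)$ we have
\[
D\Phi_\tau=O_{\tau\zeta(x/h)}(I+\tau\Theta),\qquad \Theta=x^\perp\bigl(\nabla[\zeta(x/h)]\bigr)^{\mathsf t}.
\]
The matrix $\Theta$ is bounded independently of $h$, and $\Theta^2=0$ because $\zeta$ is radial. Hence $\det D\Phi_\tau=1$ and
\[
A_\tau:=(D\Phi_\tau)^{-1}(D\Phi_\tau)^{-\mathsf t}=(I-\tau\Theta)(I-\tau\Theta)^{\mathsf t}.
\]
Also $K_\tau(\Phi_\tau x,z)=K_0(x,z)$. Consequently $(v_\tau,\rho_\tau)\circ\Phi_\tau$ solves \eqref{mfgA} with matrix $A_\tau$, input $g_\tau=g\circ\Phi_\tau$, and the \emph{fixed} cost $K_0$. For small real $\tau$ its norm in $X^2$ is $O(\delta)$, so it is the solution of Theorem \ref{thm:wp}.

\medskip
\emph{Step II. Complex angles and the proof of (i).}
The matrix $A_\tau$ is a polynomial in $\tau$. The input $g_\tau$ equals $\Pi(O_{\tau\zeta(x/h)}x)$ in $B_{2h}$ and $g$ elsewhere. It is therefore entire in $\tau$, with $\|g_\tau\|_{C^1}\le C\delta$ for $|\tau|\le1$. By Theorem \ref{thm:wp}, the function
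\[
F(\tau)=(v_\tau,\rho_\tau)|_{Q'}\in L^1(Q')^2
\]
extends holomorphically to a disc $|\tau|<\tau_0$. Both $\tau_0$ and the bound for $F$ are independent of $h$ and $m$.

On the real axis $F$ has period $2\pi/m$, and the identity theorem preserves this relation for complex $\tau$. Let $2\pi/m<\tau_0/2$. In the integral over one period that defines the $j$th Fourier coefficient, we may then shift the contour to $\operatorname{Im}\tau=\pm\tau_0/2$. That coefficient has norm at most $Ce^{-|j|m\tau_0/2}$. Summing over $j\ne0$ gives
\begin{equation}\label{exp}
\|(v_0-v_{\pi/m},\ \rho_0-\rho_{\pi/m})\|_{L^1(Q')}\le Ce^{-cm}.
\end{equation}
Lemma \ref{lem:bdry} now proves (i).

\medskip
\emph{Step III. Splitting an arbitrary input.}
Let $g\in\mathcal H$, and let $\Pi$ be its Taylor polynomial of degree $\lfloor r\rfloor$ at $0$. Fix $\zeta_1\in C_c^\infty(B_3)$ equal to $1$ on $B_2$. Fix also $\psi_\beta\in C_c^\infty(B_3\setminus\overline B_2)$, $|\beta|\le3$, dual to the monomials of degree at most $3$. Put
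\[
g^\sharp=\zeta_1(x/h)(g-\Pi)-\sum_{|\beta|\le3}c_\beta\psi_\beta(x/h),\qquad g^\flat=g-g^\sharp,
\]
where the $c_\beta$ are chosen so that all moments of $g^\sharp$ of order at most $3$ vanish. Taylor's theorem and scaling give
\[
|c_\beta|+\|g^\sharp\|_\infty\le C\delta h^r,\qquad \|g^\sharp\|_{C^r}\le C\delta.
\]
Since $g^\flat=\Pi$ on $B_{2h}$, estimate \eqref{exp} applies to $g^\flat$. That estimate did not require a nonnegative input.

Near the origin, interior estimates give $|\nabla^4P_t\varphi|\le Ct^{-2}\|\varphi\|_\infty$. By duality and the vanishing moments,
\[
\|P_tg^\sharp\|_{L^1(M)}\le Ch^{r+n}\min\{1,h^4/t^2\}.
\]
It follows that
\begin{equation}\label{rough}
\int_0^T\|P_tg^\sharp\|_{L^1(M)}\,dt\le Ch^{r+n+2},\qquad
\int_0^T\sqrt t\,\|P_tg^\sharp\|_{L^1(M)}\,dt\le Ch^{r+n+3}.
\end{equation}

\medskip
\emph{Step IV. The effect of $g^\sharp$ and the proof of (ii).}
Let $K$ be either cost in \eqref{ex}. Let $(v,\rho)$ and $(v^\flat,\rho^\flat)$ be its solutions for $g$ and $g^\flat$. The function $K(\cdot,\rho)$ is $O(a)$ and is supported in $B_h$. By \eqref{gauss} and $n\ge2$,
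\[
\|\nabla v\|_\infty\le Ca\int_0^Tt^{-1/2}\min\{1,h^nt^{-n/2}\}\,dt+C\|\nabla v\|_p^2\le Cah+C\delta\|\nabla v\|_\infty,
\]
with $C$ independent of $\delta$. Thus $\|\nabla v\|_\infty\le Cah$, and the same holds for $v^\flat$.

Put $V=v-v^\flat$ and $R=\rho-\rho^\flat-Pg^\sharp$. Then
\begin{gather*}
V=S^*f_*,\qquad |f_*|\le Ca(|Pg^\sharp|+|R|)+Cah|\nabla V|,\\
R=S\dv\bigl((Pg^\sharp+R)\nabla v+\rho^\flat\nabla V\bigr).
\end{gather*}
Because $S^*$ runs backward in time, \eqref{gauss} gives $\|\nabla V\|_1\le C\int_0^T\sqrt t\,\|f_*(t)\|_{L^1(M)}\,dt$. Using \eqref{rough}, we obtain
\begin{align*}
\|\nabla V\|_1&\le Cah^{r+n+3}+Ca\|R\|_1+Cah\|\nabla V\|_1,\\
\|R\|_1&\le Cah\cdot h^{r+n+2}+Cah\|R\|_1+C\|\nabla V\|_1.
\end{align*}
For small $a$, absorption and Poincar\'e's inequality give
\[
\|V\|_1+\|R\|_1\le Cah^{r+n+3}.
\]
Now $(v,\rho)=(v^\flat,\rho^\flat)+(0,Pg^\sharp)+(V,R)$, and the middle term is the same for $K_+$ and $K_-$. Subtract the two decompositions, apply \eqref{exp} to the first term, and use Lemma \ref{lem:bdry}. This proves (ii).

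\medskip
\emph{Step V. The linearizations of order at most $N$.}
For the input $\epsilon g$ and either cost, $v^{[i]}=0$ for $i<N$, $\rho^{[1]}=Pg$, and $\rho^{[i]}=0$ for $2\le i\le N$. Let $\check b$ be the forward caloric function with lateral values $q$ on $\Sigma$ and $0$ on $\partial D$, and with zero initial value. By Green's formula, the only coefficient in (iii) that can be nonzero is
\[
-2a\int_{t_0}^T\!\!\int_{B_h}f(x/h)\cos(m\vartheta)\,(Pg)^N\,\check b\ dx\,dt.
\]
For $t\ge t_0$, the bounded caloric functions $Pg$ and $\check b$ extend holomorphically in $x$ to a fixed complex neighbourhood of $0$, with uniform bounds. For small $h$, the $m$th Fourier coefficient of $(Pg)^N\check b$ in $\vartheta$ is therefore $O(e^{-cm})$ on $B_h$. This proves (iii). The final assertions follow from (i)--(iii) and the value of $a$.
\end{proof}

\subsection{Instability of the internal boundary}

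\begin{thm}\label{thm:lowD}
Let $K_1=K_2=0$ and $\eta>0$. For every small $h$ there are smooth $D_1,D_2\in\mathcal D$ such that
\[
d_H(\overline D_1,\overline D_2)\ge c\,h^{\sigma(1+\eta)},\qquad \E^+\le Ch^{\sigma+r+n}.
\]
Hence no estimate $d_H(\overline D_1,\overline D_2)\le C(\E^+)^\theta$ holds with $\theta>\theta_D$.
\end{thm}

\begin{proof}
\emph{Step I. A separated family of obstacles.}
We use the obstacle $D_0$ and the coordinates of Section \ref{sec:wp}. Put $m=\lceil h^{-\eta}\rceil$, $\ell=h/(4m)$ and $a=c_1\ell^\sigma$. Take $\psi\in C_c^\infty(B_1)$ with $0\le\psi\le1$ and $\psi=1$ on $B_{1/2}$. For $\omega\in\{0,1\}^m$ let
\[
D_\omega=\Bigl\{x:\ \phi_0(x)<a\sum_{i=1}^m\omega_i\,\psi(x/\ell-2i\mathbf e_1)\Bigr\}.
\]
For small $c_1$ and $h$ these obstacles are admissible, and $D_\omega\setminus D_0\subset B_h\cap\{0\le x_n\le a\}$. If $\omega_i=1$ and $\omega_i'=0$, the point $2i\ell\mathbf e_1+a\mathbf e_n\in\overline D_\omega$ has distance $a$ from $D_{\omega'}$. So the $2^m$ obstacles are $a$-separated.

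\medskip
\emph{Step II. Bounds for the measurement kernels.}
Since $K=0$, we have $v=0$ and $\rho=Pg$. For $x\in\partial\Omega$, $0\le t\le T$ and $y\in M_0$ put
\[
Z_\omega(x,t,y)=\partial_{\nu_x}(G_\omega-G_0)(x,y,t),
\]
where $G_\omega=0$ for $y\in\overline D_\omega$. As a function of $(y,t)$, $Z_\omega$ is caloric in $M_\omega$ and has zero initial value. Its lateral values vanish outside $B_h$ and equal $-\partial_{\nu_x}G_0$ inside $B_h$.

Extend $G_0$ by zero to $t\le0$. It is smooth for $x$ near $\partial\Omega$ and $y\in\overline M_0$ near $0$, and it vanishes for $y_n=0$. All its $(x,t)$-derivatives are thus $O(a)$ for $y\in B_h$ with $0\le y_n\le a$. The maximum principle gives
\begin{equation}\label{Z}
|\nabla_{x,t}^iZ_\omega|\le C_i\,a\qquad(y\in M_0).
\end{equation}
For $|y|\ge2h$, apply interior and boundary estimates on a ball of radius $c|y|$. They give $|\nabla_{x,t}^i\nabla_y^jZ_\omega|\le C_{ij}|y|^{-j}$, uniformly in $\omega$ and $h$.

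\medskip
\emph{Step III. Counting.}
Cover $M_0\setminus B_{2h}$ by $O(|\log h|)$ balls of radius comparable to their distance from $0$. After rescaling each ball, the $Z_\omega$ are functions of $2n$ variables that are uniformly bounded in $C^j$ for every $j$.

Let $\lambda=h^{\sigma+r+n}$. On each rescaled piece take a net of mesh $\lambda^{1/j}$, and record there all derivatives of order less than $j$ to accuracy $\lambda$. By Taylor's theorem, two kernels with the same record differ by $O(\lambda)$ for $|y|\ge2h$. The logarithm of the number of records is at most $C_j\lambda^{-2n/j}|\log h|^2$. This is less than $m\log2$ if $j>2n(\sigma+r+n)/\eta$ and $h$ is small. Hence two different indices $\omega,\omega'$ have the same record. We take the corresponding obstacles.

Every $g\in\mathcal H$ vanishes on $D_0$, so $|g|\le Ch^r$ on $B_{2h}$. With \eqref{Z} we conclude that
\[
|\partial_\nu(\rho_1-\rho_2)|=\Bigl|\int(Z_\omega-Z_{\omega'})\,g\,dy\Bigr|\le C\lambda+Cah^{r+n}\le Ch^{\sigma+r+n}.
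\]
Since $a\ge ch^{\sigma(1+\eta)}$, the theorem follows.
\end{proof}

\section{Simultaneous recovery results with matching exponents}\label{sec:up}

In this section we write $\E=\E^-$. By the a priori bounds, we may assume in the proofs that $\E$ is small.

\subsection{Stability of the internal boundary}

\begin{thm}\label{thm:upD}
For $0<\theta<\theta_D$ there is $C$ such that, for all $K_1,K_2\in\mathcal A$ and $D_1,D_2\in\mathcal D$,
\[
d_H(\overline D_1,\overline D_2)\le C\E^\theta.
\]
\end{thm}

\begin{proof}
\emph{Step I. A ball in the common domain.}
Let $d=d_H(\overline D_1,\overline D_2)>0$. After exchanging the indices if necessary, $d=\max_{\overline D_2}\dist(\cdot,D_1)$. We claim that there are $x_*\in\partial D_2$ and a ball $B\subset M_1\cap M_2$ of radius $c_0/2$ with
\[
x_*\in\partial B,\qquad \dist(x_*,\partial M_1)\ge\min\{d,c_0\}.
\]

If $d<c_0$, take a maximizer $x_*$. The function $\dist(\cdot,D_1)$ has a unit gradient $\mathbf n$ there. So $x_*\in\partial D_2$, and $\mathbf n$ is the outer normal of $D_2$. The exterior ball conditions for $D_1$ and $D_2$ show that the ball with centre $x_*+c_0\mathbf n/2$ works.

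If $d\ge c_0$, consider $\{x\in M_1:\dist(x,\partial M_1)\ge c_0\}$. This set is a retract of $M_1$ and hence is connected. It meets $\overline D_2$, and it contains points near $\partial\Omega$ that lie outside $\overline D_2$. It therefore contains some $x_*\in\partial D_2$, and we take the exterior ball of $D_2$ at $x_*$.

\medskip
\emph{Step II. First-order linearization.}
Fix $q\ge0$, $q\not\equiv0$. Harnack's inequality and Hopf's barrier give $b_1(x,0)\ge c\dist(x,\partial M_1)$, uniformly over $\mathcal D$. Since $b_2(x_*,0)=0$ and $d\le\operatorname{diam}\Omega$, the function $W=\tilde b(\cdot,0)$ satisfies $W(x_*)\ge cd$. Schauder theory bounds $W$ in $C^\sigma(\overline B)$.

Choose $\varphi\in C_c^\infty(B-x_*)$ with integral $1$ and vanishing moments of orders $1,\dots,\lfloor\sigma\rfloor$. It can be taken to be a rotation of one fixed function. It is a difference of two nonnegative functions in $C_c^\infty(B-x_*)$. For $0<h\le1$, the function $h^{-n}\varphi((x-x_*)/h)$ is supported in $B$ by convexity. Taylor's theorem, \eqref{J} and Lemma \ref{lem:pos} give
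\[
cd\le\Bigl|\int W(x_*+hy)\varphi(y)\,dy\Bigr|+Ch^\sigma\le C\E^\kappa h^{-n-r}+Ch^\sigma.
\]
Optimize in $h$ and take $\kappa=\theta/\theta_D$.
\end{proof}

\subsection{Stability of the running cost}

\begin{thm}\label{thm:upK}
Fix an open set $U\subset\Omega$, a compact set $E\subset U$, an integer $N\ge1$, and $0<\theta<\min\{\theta_K,\theta_D\}$. There is $C$ such that
\[
\|K_1^{(N)}-K_2^{(N)}\|_\infty\le C\E^\theta
\]
whenever $D_1,D_2\in\mathcal D$ do not meet $U$ and $K_1,K_2\in\mathcal A$ agree for $x\notin E$. If $\sigma\ge s$, then $\min\{\theta_K,\theta_D\}=\theta_K$.
\end{thm}

\begin{proof}
Choose $0<\gamma<\min\{s,1\}$ and $\kappa<1$ with $\kappa(s-\gamma)/(s+r+n+3)\ge\theta$. Put
\[
k_i=(K_1^{(i)}-K_2^{(i)})/i!,\qquad \mu=\hat d+\sum_{i<N}\|k_i\|_{C^\gamma}.
\]
Theorem \ref{thm:upD}, applied with a slightly larger exponent, gives $\hat d\le C\E^\theta$. By induction on $N$ it suffices to prove
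\begin{equation}\label{goal}
\|k_N\|_{C^\gamma}\le C(\E^\theta+\mu).
\end{equation}

\emph{Step I. Estimates for the linearized systems.}
Fix $q$ and a real $\chi\in C_c^\infty(U)$, and consider \eqref{hier} for both configurations. Below, ``locally'' means on every cylinder $U'\times[0,T']$ with $U'\Subset U$ and $T'<T$. These cylinders include $t=0$. We claim the following.
\begin{itemize}
\item[(a)] Each function in \eqref{list}, as well as $\partial_tv^{[i]}$ and $\partial_tw^{[i]}$, is locally bounded in $\CC^{s+2}$.
\item[(b)] For each function preceding $v^{[N]}$ in \eqref{list}, the difference is $O(\mu)$ in $L^1(\Omega\times(0,T))$ and locally in $\CC^{2+\gamma}$. For $i<N$, the $L^1$ bound also holds for $\nabla\tilde v^{[i]},\nabla\tilde w^{[i]}$, and the local bound also holds for $\partial_t\tilde v^{[i]},\partial_t\tilde w^{[i]}$.
\item[(c)] In $L^1$ we have $\nabla\tilde v^{[N]}=\T_1(k_N(P^1\chi)^N)+O(\mu)$. The functions $\tilde v^{[N]}$ and $\tilde w^{[N]}$ and their time derivatives are locally $O(\mu+\|k_N\|_\infty)$ in $\CC^{1+\gamma}$.
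\end{itemize}

For (a), argue by induction along \eqref{list}. Each source lies locally in $\CC^s$, and the initial data are smooth, so the local Schauder estimate applies. The sources of the two backward equations contain no derivatives of $\rho$ or $u$, and $K$ does not depend on $t$. Their time derivatives therefore also lie locally in $\CC^s$. We apply the same estimate to the differentiated equations.

For (b), use the same induction. The functions $b$ and $\rho^{[1]}$ are covered by Lemma \ref{lem:dom} and interior estimates. Each later $\rho^{[i]}$, $u^{[i]}$, $\nabla v^{[i]}$ or $\nabla w^{[i]}$ is obtained by applying $\T$ or $\T^{\mathsf t}$ to a polynomial in earlier such quantities and in $K^{(1)},\dots,K^{(N-1)}$. All the factors are uniformly bounded. Lemma \ref{lem:dom} and the $L^1$ boundedness of $\T$ and $\T^{\mathsf t}$ give the $L^1$ estimates. Poincar\'e's inequality gives them for $\tilde v^{[i]}$ and $\tilde w^{[i]}$ as well. The differences of the sources are locally $O(\mu)$ in $\CC^\gamma$. For the backward equations, so are their time derivatives. The local Schauder estimates complete the induction.

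For (c), the sources of $\tilde v^{[N]}$ and $\tilde w^{[N]}$ are
\[
k_N(\rho_1^{[1]})^N+O(\mu)\qquad\text{and}\qquad
Nk_N(\rho_1^{[1]})^{N-1}u_1^{[1]}-\nabla\tilde v^{[N]}\cdot\nabla b_1+O(\mu).
\]
By (b), the error bounds hold in $L^1$, and locally in $L^\infty$ together with one time derivative. The $L^1$ argument above gives the formula for $\nabla\tilde v^{[N]}$. It also bounds both functions in $L^1$ by $C(\mu+\|k_N\|_\infty)$. Now apply local $W^{2,1}_{p_1}$ estimates, with $p_1$ large, successively to $\tilde v^{[N]}$, $\partial_t\tilde v^{[N]}$, $\tilde w^{[N]}$ and $\partial_t\tilde w^{[N]}$. The embedding $W^{2,1}_{p_1}\subset\CC^{1+\gamma}$ proves (c).

\medskip
\emph{Step II. Recovery of the adjoint state at $t=0$.}
Choose smooth open sets with $E\subset U_0\Subset U_1\Subset U$. Take $\chi\ge0$ equal to $1$ on $U_1$, and put $W=\tilde w^{[N]}(\cdot,0)$. By (a), $W$ is bounded in $C^{s+3}(U_1)$.

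Any real $g_*\in C_c^\infty(U_1)$ is the difference of the nonnegative functions $g_*+\|g_*\|_\infty\chi$ and $\|g_*\|_\infty\chi$. Lemmas \ref{lem:adj} and \ref{lem:pos} therefore give
\[
\Bigl|\int Wg_*\Bigr|\le C\E^\kappa\|g_*\|_{C^r}.
\]
Let $\varphi_h$ be a compactly supported mollifier at scale $h$ whose moments of orders $1,\dots,\lfloor s\rfloor+3$ vanish. For small $h$,
\[
\|W*\varphi_h\|_{C^{3+\gamma}(U_0)}\le C\E^\kappa h^{-n-r-3-\gamma},\qquad
\|W-W*\varphi_h\|_{C^{3+\gamma}(U_0)}\le Ch^{s-\gamma}.
\]
Optimizing in $h$, we obtain
\begin{equation}\label{W}
\|\tilde w^{[N]}(\cdot,0)\|_{C^{3+\gamma}(U_0)}\le C\E^{\kappa(s-\gamma)/(s+r+n+3)}\le C\E^\theta.
\end{equation}

\medskip
\emph{Step III. Recovery of $k_N$ up to a compact error.}
At $t=0$ we have $u^{[i]}=0$ for all $i$, $\rho^{[i]}=0$ for $i\ge2$, and $\rho^{[1]}=1$ on $U_0$. By (a) and (b), the last two equations of \eqref{hier} give, at $t=0$,
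\begin{align}
\nabla\tilde v^{[N]}\cdot\nabla b_1&=(\partial_t+\Delta)\tilde w^{[N]}+O(\mu)&&\text{in }C^{1+\gamma}(U_0),\label{t0w}\\
k_N&=-(\partial_t+\Delta)\tilde v^{[N]}+O(\mu)&&\text{in }C^\gamma(U_0).\label{t0v}
\end{align}
By (c) and \eqref{W}, the right side of \eqref{t0w} is $O(\E^\theta+\mu+\|k_N\|_\infty)$ in $C^{1+\gamma}(U_0)$.

Let $\mathcal D_U$ be the compact class of admissible obstacles that do not meet $U$. For each $(D,x)\in\mathcal D_U\times\overline U_0$, Lemma \ref{lem:jet} provides $n$ weights for which the vectors $\nabla b(x,0)$ are independent. These vectors depend continuously on $(D,x)$, by Lemma \ref{lem:dom} and interior estimates. Hence one finite set of weights satisfies
\[
\sum_q\nabla b(x,0)\,\nabla b(x,0)^{\mathsf t}\ge cI\qquad\text{on }\mathcal D_U\times\overline U_0.
\]
Using \eqref{t0w} for these weights, we solve for $\nabla\tilde v^{[N]}(\cdot,0)$ and find that it is $O(\E^\theta+\mu+\|k_N\|_\infty)$ in $C^{1+\gamma}(U_0)$. Insert this bound and (c) into \eqref{t0v}. Since $k_N$ is supported in $E$, we get
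\begin{equation}\label{high}
\|k_N\|_{C^\gamma}\le C_*(\E^\theta+\mu+\|k_N\|_\infty).
\end{equation}

\medskip
\emph{Step IV. Removal of the compact error.}
If $\|k_N\|_{C^\gamma}\ge2C_*\|k_N\|_\infty$, then \eqref{high} gives \eqref{goal}. Otherwise $(D_1,k_N/\|k_N\|_\infty)$ belongs to
\[
\mathcal K=\{(D,k):\ D\in\mathcal D_U,\ \operatorname{supp}k\subset E,\ \|k\|_\infty=1,\ \|k\|_{C^\gamma}\le2C_*\}.
\]
This set is compact for the Hausdorff and uniform distances. For fixed $q$ and $g\in C_c^\infty(U)$, the form \eqref{B} is continuous on $\mathcal K$ by Lemma \ref{lem:dom}. By Lemma \ref{lem:inj}, at each point of $\mathcal K$ one of these forms is nonzero. Thus there are finitely many pairs $(g_l,q_l)$, independent of the configurations, such that
\[
\|k_N\|_\infty\le C\sum_l|\mathcal B_{D_1}(k_N;g_l,q_l)|.
\]

Apply Step I with $\chi=g_l$ and $q=q_l$. By \eqref{J},
\[
J_{N+1}(g_l,\dots,g_l)=-\sum_{i=1}^N\int_Q\rho^{[i]}\nabla v^{[N+1-i]}\cdot\nabla b.
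\]
Hence (b) and (c) give
\[
\tilde J_{N+1}(g_l,\dots,g_l)=-\mathcal B_{D_1}(k_N;g_l,q_l)+O(\mu).
\]
Write $g_l$ as a difference of nonnegative functions in $C_c^\infty(U)$. Lemma \ref{lem:pos} then bounds the left side by $C\E^\kappa\le C\E^\theta$. Therefore $\|k_N\|_\infty\le C(\E^\theta+\mu)$, and \eqref{high} again gives \eqref{goal}.
\end{proof}

\begin{rem}
If $E$ has interior points, the costs \eqref{ex} can be placed inside $E$. For $\sigma\ge s$, Theorems \ref{thm:lowK} and \ref{thm:upK} then identify $\theta_K$ as the supremum of the valid exponents in one and the same class.

The condition on $K_1-K_2$ cannot simply be dropped. Compare $K=0$ with $K=c_1h^sf((x-x_h)/h)z^N$, where $x_h\in M$ is at distance $2h$ from $\partial D$. On the support of this cost, $|\rho|\le Ch$. Estimate \eqref{lin} gives $\|v\|_X+\|\rho-Pg\|_X\le Ch^{s+N}$, so $\E^+\le Ch^{s+N}$ by Lemma \ref{lem:bdry}. An estimate for $K^{(N)}$ on all of $M$ therefore has exponent at most $s/(s+N)$. This is less than $\theta_K$ when $N>r+n+3$.
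\end{rem}

\end{document}
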